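# How Monotone Can My Precision Be? Sharp Thresholds for the Precision Curves of Massive Ranked Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision-recall curves can be estimated from very few annotations if precision never rises between two ranks at least $m$ apart, with the gap $m$ treated as a constant. We ask how small $m$ can actually be in a list of $N$ items that has an early error and a late correct item. For arbitrary labels, the answer is $(1+o(1))\ln N$. For calibrated rankings, whose labels are independent with non-increasing success probabilities, it is $\left(\frac{8}{9\pi^2}+o(1)\right)\ln^3 N$. Below this threshold the assumption fails with high probability for every calibrated ranking, and above it the assumption holds for an explicit one. The stronger assumption behind the PAULA algorithm is likely to hold only if PAULA annotates $\Omega(N^{2/3})$ items. We then show that adding one isotonic regression step gives a guarantee with $O(\log N)$ annotations on every calibrated ranking. Its cost is optimal among non-adaptive methods.

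## 1 INTRODUCTION

Automatically built resources, such as paraphrase databases and knowledge bases, rank millions of items by confidence. Their quality is described by the *precision function* $p(r)$, the fraction of correct items among the top $r$. Each label costs human effort, so one wants to learn all of $p$ from few annotations.

Sabharwal and Sedghi (2017) do so by exploiting monotonicity. Their *weak* assumption is that, after an initial segment, precision does not rise between ranks at least $m$ apart. Their *strong* assumption imposes a similar order on the precision inside sliding windows of width $\Delta$. With $m$ and $\Delta$ constant, their stratified sampler uses $O(\log N\log\log N)$ annotations, and their algorithm PAULA uses $O(\log N)$. Both annotate the initial segment in full, and that segment is longer than $m$. The savings therefore depend on $m$ being small.

They expect the assumptions to hold for a good prediction system once the parameters are large enough, and leave the matter to experiment. We ask *how large is large enough*. This question has an exact answer, even when the prediction system is chosen as favorably as possible.

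| Labels | Assumption | Smallest feasible size | Result |
|---|---|---|---|
| Arbitrary | Weak | gap $(1+o(1))\ln N$ | Theorem 1 |
| Calibrated | Weak | gap $\left(\frac{8}{9\pi^2}+o(1)\right)\ln^3N$ | Theorem 2 |
| Calibrated | Weak and strong | initial segment $N^{2/3+o(1)}$ | Theorem 3 |

The first two rows allow any initial segment of length $N^{o(1)}$.

The second row is our main result. To stay monotone despite lucky windows of labels, a precision curve must keep falling at a certain speed. On the arcsine scale that speed does not depend on the current precision, and the curve has a total distance of only $\pi$ to fall.

These thresholds leave open whether PAULA's annotations contain enough information on calibrated rankings. We show that they do. Projecting its window precisions onto the non-increasing sequences gives an accurate curve on every calibrated ranking, with a window width independent of $N$ (Theorem 4). For large $N$, no method that orders its annotations in one batch does better by more than a constant factor (Theorem 5).

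### 1.1 RELATED WORK

The two monotonicity notions, the geometric grid and the window design are due to Sabharwal and Sedghi (2017), who credit Ermon et al. (2013) with a related use of geometric spacing. Sabharwal and Xue (2018) choose the evaluation points adaptively. Under a monotonicity assumption and with precision bounded below, they need about $\log\log N$ precision queries, answered by stratified sampling. We know of no earlier analysis of which gaps are feasible.

Erdős and Rényi (1970) determined the largest average among short windows of an i.i.d. sequence. Their balance between the number of windows and the probability of a large deviation underlies our Lemma 2. In our setting the level that windows must not exceed is the running average itself, and we optimize over all non-increasing profiles. The arcsine scale is the classical variance-stabilizing transformation. The construction in Theorem 1 uses the rounding that defines mechanical words (Lothaire, 2002).

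Isotonic regression is a standard tool for calibrating scores (Zadrozny and Elkan, 2002). Marshall (1970) showed that it does not increase the largest error of the cumulative sums. Yang and Barber (2019) control its sums over all intervals, with a $\sqrt{\log n}$ factor for $n$ observations. That factor would cost us an extra $\log\log N$, and Lemma 3 avoids it by localizing Marshall's argument. A similar replacement of $\log n$ by $\log(1/\epsilon)$ occurs in skyline identification for bandits (Cheu et al., 2018).

## 2 PRELIMINARIES

A ranked list has labels $v_1,\dots,v_N\in\{0,1\}$. Its *yield* is $Y(r)=\sum_{i\le r}v_i$, and its precision function is $p(r)=Y(r)/r$. The *density* of a window $(r,r']$ is the average of its labels. We write $p_\Delta(r)$ for the density of $(r-\Delta,r]$.

### 2.1 MONOTONICITY AND CALIBRATION

Fix positive integers $\Delta\le m\le a\le N$, where $m$ is the gap and $a$ is the length of the initial segment.

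**Definition 1** (Monotonicity). *A list is* weakly monotone *if $p(r)\ge p(r')$ whenever $a\le r$ and $r+m\le r'\le N$. It is* strongly monotone *if $p_\Delta(r)\ge p_\Delta(r')$ for the same pairs.*

Assumptions A.1 and A.2 of Sabharwal and Sedghi (2017) imply these two properties, respectively, when $a$ is the length of their fully annotated segment.

Weak monotonicity is equivalent to requiring that each window $(r,r+k]$ with $r\ge a$ and $k\ge m$ have density at most $p(r)$. By transitivity, it suffices to check $m\le k<2m$.

A list of ones followed by zeros is trivially monotone. We exclude such cases with a mild condition.

**Definition 2** (Mixed List). *A list is* mixed *if it has a 0 among its top $a$ labels and a 1 at some rank greater than $N/2$.*

**Definition 3** (Calibrated Ranking). *A* calibrated ranking *is a random list with independent labels and $\Pr[v_i=1]=f_i$, where $f_1\ge\dots\ge f_N$. Its expected precision is $q(r)=\frac1r\sum_{i\le r}f_i$.*

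This model arises, conditionally on the scores, whenever items are drawn i.i.d. and a higher score never means a lower chance of being correct. The values $f_i$ are unknown to the evaluator.

### 2.2 TAIL BOUNDS

Let $\sigma(z)=\sqrt{z(1-z)}$. The Bernoulli relative entropy is $D(y\|z)=\int_z^y (y-u)\,\sigma(u)^{-2}\,du$. Therefore

$$\frac{(y-z)^2}{2\max\sigma^2}\;\le\; D(y\|z)\;\le\;\frac{(y-z)^2}{2\min\sigma^2},\tag{1}$$

with the extrema taken between $y$ and $z$. Also,

$$D(y\|z)\le y\ln(y/z)\qquad\text{for }y\ge z.\tag{2}$$

An average of $n$ independent Bernoulli variables with overall mean $z$ deviates as far as $y$ with probability at most $e^{-nD(y\|z)}\le e^{-2n(y-z)^2}$ (Hoeffding, 1963). In the other direction (Cover and Thomas, 2006),

$$\Pr[\mathrm{Bin}(m,z)=k]\ge \frac{e^{-mD(k/m\|z)}}{m+1}.\tag{3}$$

Finally, let $\xi_i$ be independent Bernoulli variables with means $\nu_i$, and let $0<\epsilon\le1$. Since $\mathbb E\,e^{\pm\epsilon(\xi_i-\nu_i)}\le e^{\epsilon^2\nu_i}$, the maximal inequality for nonnegative supermartingales gives, for either sign,

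$$\Pr\Big[\exists n:\ \pm\sum_{i\le n}(\xi_i-\nu_i)>A+\epsilon\sum_{i\le n}\nu_i\Big]\le e^{-\epsilon A}.\tag{4}$$

## 3 MONOTONICITY WITH GAP $\ln N$

We first allow the labels to be arranged at will. A weakly monotone list has no further positives once its precision is small.

**Lemma 1.** *In a mixed, weakly monotone list, $1/m\le p(r)<1$ for all $a\le r\le N/2$.*

*Proof.* The upper bound follows from $p(a)<1$. Suppose $p(r)<1/m$. Let $i$ be the first positive rank after $r$, and let $r'=\max\{r,i-m\}$. The window $(r',r'+m]$ lies inside the list and contains $i$. Its density is at least $1/m>p(r)\ge p(r')$, a contradiction. ∎

Integrality pushes precision down toward this level. A window of length $k$ may hold only $\lfloor kp(r)\rfloor$ positives, and for most values of $p(r)$ some $k$ close to $m$ loses nearly a whole item to rounding. This leads to the following result. Its proof, like the other longer ones, appears in the Appendix.

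**Theorem 1** (Arbitrary Labels). *Let $m\ge4$. Every mixed, weakly monotone list satisfies $\ln(N/a)\le m+O(m^{2/3})$. Such a list exists whenever $\ln(N/a)\le m-4$.*

In particular, with $a$ and $m$ fixed, mixed lists that are weakly monotone have bounded length.

## 4 MONOTONICITY WITH GAP $\Theta(\log^3N)$

The lists that attain Theorem 1 space their positives almost perfectly evenly. Random labels need a much larger gap.

### 4.1 SETUP AND INTUITION

Let $\mathcal E$ be the event that the list is mixed and weakly monotone. Put $\alpha=\ln a$ and $H(t)=\sqrt{2t/m}$. Define the *horizon* $\tau$ by

$$\int_\alpha^\tau H(t)\,dt=\pi,\qquad\text{that is,}\qquad \tau=\Big(\alpha^{3/2}+\frac{3\pi}{\sqrt8}\sqrt m\Big)^{2/3}.\tag{5}$$

An informal calculation explains this definition. Near rank $e^t$ there are so many windows of length $m$ that one of them exceeds its mean $f$ by about $H(t)\sigma(f)$. Monotonicity therefore requires $q-f\gtrsim H(t)\sigma(q)$. We also have $dq/dt=-(q-f)$. With $q=\cos^2(\theta/2)$, the requirement becomes $d\theta/dt\gtrsim H(t)$. Since $\theta$ stays in $[0,\pi]$, this cannot continue past $t=\tau$.

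### 4.2 THE THRESHOLD

For real $x\in(0,N]$, write $f(x)=f_{\lceil x\rceil}$ and $q(x)=\frac1x\int_0^x f$. The next lemma shows that a single rank at which $f$ is too close to $q$ makes monotonicity unlikely.

**Lemma 2.** *Let $m$ be sufficiently large, let $m^4a\le x\le N$, and let $y=\min\{1,q(x)+2/m\}$. If $m\,D(y\|f(x))\le\ln(x/m^4)$, then $\Pr[\mathcal E]\le e^{-m/4}$.*

Integrating this constraint along the list gives the first half of our main theorem. The second half uses a ranking that satisfies the constraint with little to spare at every rank.

**Theorem 2** (Calibrated Rankings). *There is an absolute constant $m_0$ such that the following hold for all $m_0\le m\le a\le N$.*

*(i) If $N\ge m^{20}e^{\tau}$, then $\Pr[\mathcal E]\le e^{-m/4}$ for every calibrated ranking.*

*(ii) If $N\le m^{-20}e^{\tau}$, then $\Pr[\mathcal E]\ge1-1/m$ for some calibrated ranking.*

When $a$ is polynomial in $m$, the greatest attainable length is thus $\exp\big((9\pi^2m/8)^{1/3}\big)$, up to a polynomial factor in $m$. Solving for the gap gives the following.

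**Corollary 1.** *Fix $0<\eta<1$, and let $N\to\infty$ with $m\le a=N^{o(1)}$. Then*

$$\sup_{f_1\ge\dots\ge f_N}\Pr[\mathcal E]\;\longrightarrow\;\begin{cases}0&\text{if } m\le(1-\eta)\frac{8}{9\pi^2}\ln^3N,\\[4pt] 1&\text{if } m\ge(1+\eta)\frac{8}{9\pi^2}\ln^3N.\end{cases}$$

*Proof.* Increasing $m$ or $a$ only enlarges $\mathcal E$. In the first case we may therefore take $m$ as large as allowed, raising $a$ to $m$ if needed. By Eqn. (5), $\tau=(9\pi^2m/8)^{1/3}+O(\alpha)$. Since $\ln m\le\alpha=o(\ln N)$, Theorem 2 applies in both cases. ∎

### 4.3 STRONG MONOTONICITY

Strong monotonicity compares noisy windows with one another, so they must stay in order along the whole list. This is far more demanding.

**Theorem 3** (Strong Monotonicity). *For every calibrated ranking, the probability that the list is mixed, weakly monotone and strongly monotone is at most*

$$(7/8)^{\frac{N-2a}{4m}-18\sqrt\Delta-2}.$$

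*If this probability is at least $1/2$, then $a=\Omega(N^{2/3})$. Conversely, it tends to 1 for some calibrated ranking with $\Delta=m=a=O(N^{2/3}\ln^{1/3}N)$.*

### 4.4 CONSEQUENCES FOR ANNOTATION COST

Both algorithms of Sabharwal and Sedghi (2017) annotate the top $a$ items. On mixed, calibrated rankings, their weak assumption is thus likely to hold only at a cost of $\Omega(\log^3N)$ annotations. PAULA's two assumptions together need $\Omega(N^{2/3})$. This exceeds the $\Theta(\sqrt{N\log N})$ cost of the uniform sampling baseline in that paper.

The effect is already present at practical sizes. Their Science KB experiment has $N\approx217{,}000$ and $\Delta=100$, and its parameter settings give $m=103$ and $a=3492$. The bound in Theorem 3 is then below $10^{-18}$.

## 5 CALIBRATED RANKINGS WITH $O(\log N)$ ANNOTATIONS

PAULA was nevertheless accurate in those experiments. We now show that its annotations support a guarantee that uses neither property in Definition 1.

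### 5.1 ENFORCING MONOTONICITY

Fix $0<\epsilon\le1/12$, a failure probability $0<\delta\le1/4$, and a precision floor $0<\rho\le1$. Set

$$\Delta=\Big\lceil\frac1{\epsilon\rho}\ln\frac4{\epsilon\delta}\Big\rceil,\qquad \ell=\Big\lceil\log_{1+\epsilon}\frac{\Delta+2}{\epsilon}\Big\rceil,\qquad L=\lfloor\log_{1+\epsilon}N\rfloor.$$

Let $g_j=\lceil(1+\epsilon)^j\rceil$ and $w_j=g_j-g_{j-1}$. We assume $N>g_\ell$, since otherwise the whole list can be annotated.

The *isotonic regression* $\hat x$ of a vector $x$ is its Euclidean projection onto the non-increasing vectors. The cumulative sums of $\hat x$ form the least concave majorant of those of $x$ (Robertson et al., 1988).

**Algorithm 1** Isotonic PAULA

1. Annotate the top $g_\ell$ items and the windows $(g_j-\Delta,g_j]$ for $\ell<j\le L$.
2. Set $x_j=p_\Delta(g_j)$, and compute the isotonic regression $\hat x$ of $(x_{\ell+1},\dots,x_L)$.
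3. For $\ell\le k\le L$, set $\hat Y_k=Y(g_\ell)+\sum_{j=\ell+1}^kw_j\hat x_j$.
4. Output $\hat p(r)=p(r)$ for $r<g_\ell$, and $\hat p(r)=\hat Y_k/g_k$ for $g_k\le r<g_{k+1}$.

With $x$ in place of $\hat x$, this is PAULA's lower estimate. The change is necessary. If every $f_i=1/2$ and $N\to\infty$, arbitrarily long runs of all-positive windows occur, and the uncorrected estimate approaches 1 there.

The key step is a bound on all interval sums of $\hat x$ that does not depend on the number of windows.

**Lemma 3.** *Let $\mu_j=\mathbb Ex_j$, $u_j=\mu_j+\rho$ and $\lambda=\epsilon\rho\Delta$. With probability at least $1-(2+2/\epsilon)e^{-\lambda}$, all $\ell<s\le t\le L$ satisfy*

$$\Big|\sum_{j=s}^t(\hat x_j-\mu_j)\Big|\le2u_s+3\epsilon\sum_{j=s}^tu_j.$$

Summation by parts turns this into a guarantee for the whole curve.

**Theorem 4** (Isotonic PAULA). *On every calibrated ranking, with probability at least $1-\delta$, Algorithm 1 satisfies*

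$$|\hat p(r)-p(r)|\le12\epsilon\,(p(r)+\rho)\qquad\text{for all }r\le N.$$

*It annotates $O\big(\frac{\ln N}{\epsilon^2\rho}\ln\frac1{\epsilon\delta}\big)$ deterministically chosen items.*

In particular, the relative error is at most $24\epsilon$ wherever $p(r)\ge\rho$.

### 5.2 COMPARISON WITH OTHER METHODS

A method is *non-adaptive* if it selects its items, possibly at random, before seeing any label. PAULA, uniform sampling and the stratified sampler are all of this kind.

**Theorem 5** (Optimality). *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix $0<\epsilon\le\epsilon_0$ and $0<\delta,\rho\le1/4$, and let $N$ be sufficiently large. Suppose that, on every calibrated ranking, a non-adaptive method achieves $|\hat p(r)-p(r)|\le\epsilon(p(r)+\rho)$ for all $r$ with probability at least $1-\delta$. Then its annotation budget is at least $c\,\frac{\ln N}{\epsilon^2\rho}\ln\frac1{\epsilon\delta}$.*

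For minimum precision $\rho$ and relative error $O(\epsilon)$, the stratified sampler of Sabharwal and Sedghi (2017) uses on the order of $\frac{\ln N}{\epsilon^2\rho^2}\ln\frac{\ln N}{\epsilon\delta}$ annotations. On calibrated rankings, Algorithm 1 removes the $\log\log N$ and one factor of $1/\rho$. Theorem 5 does not apply to adaptive methods such as that of Sabharwal and Xue (2018).

## 6 CONCLUSION

Even a perfectly calibrated system cannot keep the precision curve of a mixed list monotone at a constant gap. The best possible gap is asymptotically $\frac{8}{9\pi^2}\ln^3N$, and monotonicity of local precision requires polynomially large parameters. Logarithmically many annotations still suffice, because the order of the underlying probabilities can be imposed on the observed windows afterwards. We have not optimized $m_0$ or the exponent 20 in Theorem 2, and the exact polynomial correction to $e^\tau$ remains open.

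## APPENDIX: PROOFS

### A.1 PROOF OF THEOREM 1

**Construction.** Let $\psi(x)=1-\big(1+\max\{0,\ln(x/a)\}\big)/m$ and $G(x)=x\psi(x)$. The derivative of $G$ is $1-1/m$ below $a$ and $\psi(x)-1/m$ above $a$. It lies in $[2/m,1]$ for $x\le ae^{m-4}$. Hence $Y(r)=\lceil G(r)\rceil$ is the yield of a 0/1 list.

The list is mixed, because $G(a)\le a-1$ and $G(N)-G(\lfloor N/2\rfloor)\ge N/m\ge1$. It is weakly monotone, because for $r\ge a$ and $k\ge m$,

$$Y(r+k)-Y(r)<k\big(\psi(r)-1/m\big)+1\le k\psi(r)\le kp(r).$$

**Upper bound.** Let $\{\cdot\}$ denote the fractional part, and put $C(z)=\min_{m\le k\le2m}k/\{kz\}$. We need two estimates.

First, $C(z)\le4m$ for $1/m\le z<1$. If $z>1-1/(2m)$, then $\{mz\}>1/2$. Otherwise $z$ is at distance $d\ge1/(2m)$ from the integers. If $\{kz\}<1/2$ for all $m\le k\le2m$, these fractional parts would form an arithmetic progression with step $\pm d$ inside $[0,1/2)$. That is impossible, since $md\ge1/2$.

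Second, let $J=\lfloor m^{2/3}\rfloor$ and $W=m^{1/3}$. Let $B$ be the set of $z\in[0,1]$ within $1/(wJ)$ of a fraction with denominator $w\le W$. It is a union of $O(W^2)$ intervals of total length $O(W/J)$.

For $z\notin B$, Dirichlet's approximation theorem gives a reduced fraction $u/w$ with $W<w\le J$ and $|z-u/w|\le1/(wJ)$. One of the points $mz+ju/w$ with $0\le j<w$ lies in $[1-2/w,1-1/w)$ modulo 1. It differs from $(m+j)z$ by less than $1/w$, so $\{(m+j)z\}\ge1-3/W$. Thus $C(z)\le m+O(m^{2/3})$ on $[1/m,1)\setminus B$, with small $m$ covered by the first estimate.

Start at $r_0=m^2a$. While $r_i\le N/2$, put $p_i=p(r_i)$ and $r_{i+1}=r_i+k$, where $k$ attains $C(p_i)$. Lemma 1 gives $1/m\le p_i<1$. The window $(r_i,r_{i+1}]$ has at most $\lfloor kp_i\rfloor$ positives, so

$$\frac{\{kp_i\}}{r_{i+1}}\le p_i-p_{i+1}\le\frac2{m^2}.$$

It follows that

$$\ln\frac{r_{i+1}}{r_i}\le\frac{k}{r_i}\le\Big(1+\frac2{m^2}\Big)C(p_i)\,(p_i-p_{i+1}).$$

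The decrements $p_i-p_{i+1}$ sum to at most 1. Those with $p_i\in B$ sum to at most the measure of the $2/m^2$-neighborhood of $B$, which is $O(m^{-1/3})$. Summing gives $\ln\frac{N}{2m^2a}\le m+O(m^{2/3})$. ∎

### A.2 PROOF OF LEMMA 2

Write $q=q(x)$. Except with probability $e^{-x/(8m^2)}$, Hoeffding's inequality gives $Y(\lfloor x\rfloor)\le x\big(q+\frac1{4m}\big)$. In that case every integer $r$ in $I=[x-x/(2m),\,x]$ satisfies

$$p(r)\le\frac{q+1/(4m)}{1-1/(2m)}<q+\frac1m.$$

Let $k=\lfloor my\rfloor$. If $\mathcal E$ also holds, then $k>mp(r)$ for all $r\in I$. Indeed, $k>mq+1$ when $y<1$, while $k=m$ and $p(r)<1$ when $y=1$. So no window of length $m$ inside $I$ can have $k$ or more positives.

The interval $I$ contains at least $x/(3m^2)$ disjoint windows of length $m$, and all their labels have mean at least $f(x)$. Since $f(x)\le k/m\le y$, Eqn. (3) and the hypothesis show that each has at least $k$ positives with probability at least $m^4/((m+1)x)$. By independence,

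$$\Pr[\mathcal E]\le e^{-x/(8m^2)}+e^{-m^2/(3m+3)}\le e^{-m/4}.\qquad∎$$

### A.3 PROOF OF THEOREM 2(i)

Suppose $\Pr[\mathcal E]>e^{-m/4}$. Put $x=m^4e^s$, and regard $f$, $q$ and $y=\min\{1,q+2/m\}$ as functions of $s\in[\alpha,S]$, where $S=\tau+2+8\ln m$. All these values of $x$ are at most $N$. The function $q$ is absolutely continuous, with derivative $-d$ almost everywhere, where $d=q-f\ge0$. By Lemma 2,

$$D(y\|f)>s/m=H(s)^2/2\qquad\text{on }[\alpha,S].\tag{6}$$

**Step 1: the curve moves away from 1.** At $s=\alpha$, Eqns. (2) and (6) give $f<e^{-\alpha/m}\le e^{-(\ln m)/m}$. For $s\ge\alpha+1$ and large $m$, we therefore have

$$1-q\ge(1-1/e)\big(1-e^{-(\ln m)/m}\big)\ge34/m.$$

Thus $y=q+2/m\le1-32/m$ on $[\alpha+1,S]$.

**Step 2: $y(S)\le32/m$.** Suppose not. On $[\alpha+1,S]$, write $\sigma=\sigma(y)$ and $h=H(s)$. Both are at least $4/\sqrt m$. Put

$$b=y-f=d+\frac2m,\qquad u=\frac1{h\sigma}+\frac1{\sigma^2}.$$

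We claim that $bu\ge1$. This is clear if $b\ge\sigma^2$. Otherwise $\sigma(z)^2\ge\sigma^2-b$ on $[f,y]$, so Eqns. (1) and (6) give

$$b\ge h\sigma\sqrt{1-b/\sigma^2}\ge h\sigma\,(1-b/\sigma^2),$$

which rearranges to the claim.

Hence $du\ge1-2u/m$. Since $u\le\sqrt m/(2\sigma)\le m/8$, we obtain

$$1\le d\Big(u+\frac{4u^2}m\Big)\le d\Big(\frac1{h\sigma}+\frac2{\sigma^2}\Big).$$

Multiply by $h$ and integrate, using $y'=-d$:

$$\int_{\alpha+1}^SH\;\le\;\int_0^1\frac{dz}{\sigma(z)}+2H(S)\int_{1/m}^{1-1/m}\frac{dz}{\sigma(z)^2}\;\le\;\pi+4H(S)\ln m.$$

However, $\int_{\alpha+1}^{\tau+1}H\ge\pi$ because $H$ is increasing, and $\int_{\tau+1}^SH\ge\frac12(1+8\ln m)H(S)$ because $H$ is concave and nonnegative. This is a contradiction.

**Step 3: the positives run out.** At $s=S$, Step 2 and Eqns. (2) and (6) give, for large $m$,

$$f\le y\,e^{-S/(my)}\le\frac{32}m\,m^{-1/32}\le\frac1{4m}.$$

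At rank $r=\lceil128\,m^4e^S\rceil$, the expected precision is then at most $\frac1{128}\cdot\frac{32}m+\frac1{4m}=\frac1{2m}$. Also $r\le N/2$. Lemma 1 and Hoeffding's inequality give

$$\Pr[\mathcal E]\le\Pr[p(r)\ge1/m]\le e^{-r/(2m^2)}\le e^{-m/4},$$

contrary to our supposition. ∎

### A.4 PROOF OF THEOREM 2(ii)

Put $h(t)=H(t+3\ln m)$, so that $h(t)^2\ge8(\ln m)/m$ for $t\ge\alpha$. The hypothesis $a\le N\le m^{-20}e^\tau$ gives $\tau-\alpha\ge20\ln m$. By Eqn. (5),

$$h(\alpha)\le2H(\alpha)\le\frac{2\pi}{\tau-\alpha}<\frac13.$$

**Step 1: the profile.** Solve

$$Q'=-h\,\sigma(Q)-7h^2,\qquad Q(\alpha)=1-h(\alpha)^2,$$

and put $F=Q+Q'$. Then $F(\alpha)\ge1-9h(\alpha)^2>0$. While $F\ge0$, we have $7h^2\le Q\le Q(\alpha)$ and $Q'\le-7/m$. So the solution stays in $[1/m,1-1/m]$ until the first zero $t_*$ of $F$, and $t_*\le\alpha+m/7$.

On $[\alpha,t_*]$ we have $h\le Q/\sigma(Q)$, which implies

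$$h\,\sigma'(Q)=\frac{h(1-2Q)}{2\sigma(Q)}\le\frac12.$$

Therefore $F'=Q'\big(1-h\sigma'(Q)\big)-h'\big(\sigma(Q)+14h\big)<0$.

Define $\varphi(x)=Q(\alpha)$ for $x\le a$, and $\varphi(x)=F(\ln x)$ for $a<x\le e^{t_*}$. This function is non-increasing and takes values in $[0,1]$. For $x\ge a$, its average over $[0,x]$ is $Q(\ln x)$.

**Step 2: the profile lasts long enough.** Let $h_*=h(t_*)$. From $F(t_*)=0$ we get $Q(t_*)\le h_*\sqrt{Q(t_*)}+7h_*^2$, so $\sqrt{Q(t_*)}\le3.2h_*$. Also $\sqrt{1-Q(\alpha)}\le h_*$. Since $\int_0^z1/\sigma=2\arcsin\sqrt z\le\pi\sqrt z$,

$$\pi-14h_*\le\int_{Q(t_*)}^{Q(\alpha)}\frac{dz}{\sigma(z)}=\int_\alpha^{t_*}\Big(h+\frac{7h^2}{\sigma(Q)}\Big)dt.$$

We have $h^2/\sigma(Q)\le h_*|Q'|/\sigma(Q)^2$, and the latter integrates to at most $2h_*\ln m$. Thus

$$\pi\le\int_\alpha^{t_*}h+14(1+\ln m)h_*\le\int_\alpha^{t_*+17\ln m+14}H.$$

By Eqn. (5), $t_*\ge\tau-18\ln m$ for large $m$. Hence $N\le e^{t_*}/m^2$.

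We may now define the ranking by $f_i=\int_{i-1}^i\varphi$. For integers $a\le r\le N$, it satisfies $q(r)=Q(\ln r)$, and $f_i\le F(\ln r)$ for all $i>r$.

**Step 3: the list is mixed.** The top $a$ labels are all 1 with probability at most $e^{-mh(\alpha)^2}\le m^{-8}$.

Since $Q(t_*)$ is the average of $\varphi$, we have $7h_*^2\le Q(t_*)\le m^{-2}+\varphi(N)$. So every $f_i$ is at least $6h_*^2$. The bottom half has at least $m/2$ items, and they are all 0 with probability at most $m^{-24}$.

**Step 4: the list is weakly monotone.** Fix $a\le r\le N$. Evaluate $h$, $Q$ and $F$ at $\ln r$, and put $\sigma=\sigma(Q)$ and $y=Q-4h^2$. Note that $e^{-mh^2/2}=1/(rm^3)$. We show that $y$ is likely to separate $p(r)$ from the densities of the windows starting at $r$.

For the windows, $y-F=h(\sigma+3h)$. On $[F,y]$,

$$\sigma(z)^2\le\sigma^2+h\sigma+7h^2\le(\sigma+3h)^2.$$

Eqn. (1) gives $D(y\|F)\ge h^2/2$. So each window $(r,r+k]$ with $k\ge m$ has density above $y$ with probability at most $1/(rm^3)$.

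For the prefix, the function $w=1-Q$ satisfies $w'\le h\sqrt w+7h^2\le w+8h^2$. As $h$ is increasing, Grönwall's inequality gives $w\le9h^2r/a$. On $[y,Q]$ we then have $\sigma(z)^2\le1-y\le13h^2r/a$. By Eqn. (1),

$$rD(y\|Q)\ge\tfrac{16}{26}\,ah^2\ge mh^2/2.$$

So $p(r)<y$ with probability at most $1/(rm^3)$.

A union bound over $r$ and $m\le k<2m$ shows that weak monotonicity fails with probability at most

$$\frac{m+1}{m^3}\sum_{r=a}^N\frac1r\le\frac{(m+1)(1+m/7)}{m^3}\le\frac1{2m}.$$

Together with Step 3, this gives $\Pr[\mathcal E]\ge1-1/m$. ∎

### A.5 PROOF OF THEOREM 3

We may assume that the exponent in the bound is positive. Let $k=\lfloor(N/2-a)/m\rfloor-1$, and let $X_i=\Delta\,p_\Delta(a+im)$ for $2\le i\le k$. These counts come from disjoint windows. The three properties imply

$$\Delta>X_2\ge X_3\ge\dots\ge X_k>0.\tag{7}$$

Indeed, if $X_2=\Delta$, strong monotonicity makes every label in $(a,a+m]$ positive, and then $p(a+m)>p(a)$. If $X_k=0$, it makes the whole bottom half zero.

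Group consecutive windows into at least $(N-2a)/(4m)-2$ disjoint pairs. Call a pair *flat* if $\arcsin\sqrt{f_i}$ varies by at most $\omega=1/(8\sqrt{2\Delta})$ over it. The total variation of $\arcsin\sqrt{f_i}$ is at most $\pi/2$, so fewer than $18\sqrt\Delta$ pairs are not flat.

The Hellinger affinity of two Bernoulli laws is the cosine of the difference of these angles. The $2\Delta$ labels of a flat pair are therefore within total variation distance

$$\sqrt{1-\cos^{4\Delta}\omega}\le\sqrt{2\Delta}\,\omega=1/8$$

of an i.i.d. sequence. For i.i.d. binomial counts $X$ and $X'$, symmetry gives

$$\Pr[\Delta>X\ge X'>0]\le\tfrac12+\tfrac12\max_{0<j<\Delta}\Pr[X=j]\le\tfrac34.$$

Here $\Pr[X=j]\le(1-1/\Delta)^{\Delta-1}\le1/2$ for $j\in\{1,\Delta-1\}$. For the other $j$, Stirling's bounds give $\Pr[X=j]\le\sqrt{\Delta/(2\pi j(\Delta-j))}<1/2$.

Each flat pair is thus consistent with Eqn. (7) with probability at most $7/8$, and independence gives the stated bound. Probability $1/2$ then requires $N=O(a+m\sqrt\Delta)=O(a^{3/2})$.

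For the converse, take $f_i=3/4-i/(2N)$ and $\Delta=m=a$. Every required inequality compares two averages of at least $m$ labels whose means are correctly ordered and differ by at least $m/(2N)$. All of them hold except with probability $O\big(N^2e^{-m^3/(8N^2)}\big)$. This tends to 0 for $m=\lceil3N^{2/3}\ln^{1/3}N\rceil$. Since $1/4\le f_i\le3/4$, the list is also mixed with probability tending to 1. ∎

### A.6 PROOF OF LEMMA 3

We first record that, for $j>\ell$,

$$\Delta\le w_j\le\epsilon g_j\qquad\text{and}\qquad w_j\le w_{j+1}.\tag{8}$$

These follow from $(1+\epsilon)^\ell\ge(\Delta+2)/\epsilon$, $\Delta\ge1/\epsilon$ and the rounding estimates

$$\epsilon(1+\epsilon)^{j-1}-1<w_j\le\frac{\epsilon g_j+1}{1+\epsilon},\qquad w_{j+1}-w_j>\epsilon^2(1+\epsilon)^{j-1}-2>-1.$$

In particular, the windows are disjoint and the $\mu_j$ are non-increasing.

**Intervals with a fixed endpoint.** Let $A_i=\rho(1+\epsilon)^i$ for $i\ge0$, and let group $i$ be the interval of indices with $A_i\le u_j<A_{i+1}$. For each nonempty group, apply Eqn. (4) to the individual labels with $A=\Delta A_i$. Do so once forward from the group's first window and once backward from its last. This gives:

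(a) $\sum_Jx_j\le A_i+(1+\epsilon)\sum_J\mu_j$ for every interval $J$ that starts at the first index of group $i$;

(b) $\sum_Jx_j\ge-A_i+(1-\epsilon)\sum_J\mu_j$ for every interval $J$ that ends at the last index of group $i$.

Since $\lambda\ge1$, the total failure probability is at most $2\sum_ie^{-\lambda(1+\epsilon)^i}\le(2+2/\epsilon)e^{-\lambda}$.

**Transfer to $\hat x$.** Let $X$ and $\hat X$ be the cumulative sums of $x$ and $\hat x$. Then $\hat X\ge X$, the two agree at both ends, and $\hat X$ is linear between consecutive points of agreement.

For (a), let $z+1$ be the first index of the group. For $t\ge z$, consider the concave function

$$G(t)=\hat X(z)+A_i+(1+\epsilon)\sum_{z<j\le t}\mu_j.$$

It is at least $\hat X$ at $z$. By (a), it is also at least $\hat X$ at every later point of agreement. Concavity gives $G\ge\hat X$ for all $t\ge z$, which is (a) for $\hat x$.

For (b), let $z$ be the last index of the group. The same argument applies for $t\le z$ to the concave function $\hat X(z)+A_i-(1-\epsilon)\sum_{t<j\le z}\mu_j$.

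**General intervals.** Split $[s,t]$ into its part $I_1$ in the group of $s$ and the remainder $I_2$. If $I_2$ is nonempty, it starts a group, so

$$\sum_{I_2}(\hat x_j-\mu_j)\le u_s+\epsilon\sum_{I_2}u_j.$$

Slide $I_1$ left to an interval $J$ that starts its group. This cannot decrease the sum of $\hat x$, and it increases each $u_j$ by a factor of at most $1+\epsilon$. Hence

$$\sum_{I_1}(\hat x_j+\rho)\le u_s+(1+\epsilon)\sum_Ju_j\le u_s+(1+\epsilon)^2\sum_{I_1}u_j.$$

Adding the two estimates gives the upper bound.

For the lower bound, split off the part of $[s,t]$ in the group of $t$, slide it right to the end of that group, and apply (b) to both parts. Each $A_i$ involved is again at most $u_s$. The factor $(1+\epsilon)^2$ is replaced by $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. ∎

### A.7 PROOF OF THEOREM 4

Apply Eqn. (4) to the whole list with $A=\epsilon\rho g_\ell$. Except with probability $2e^{-\lambda}$,

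$$|p(r)-q(r)|\le\epsilon\,(q(r)+\rho)\qquad\text{for all }r\ge g_\ell.\tag{9}$$

Assume this and the conclusion of Lemma 3. The total failure probability is at most $(4/\epsilon)e^{-\lambda}\le\delta$.

Fix $\ell\le k\le L$, and let $V=q(g_k)+\rho$. Unless marked otherwise, sums run over $\ell<j\le k$. Define $\mu_\ell$ and $u_\ell$ from the window ending at $g_\ell$. Let $\bar f_j$ be the mean of $f$ on $(g_{j-1},g_j]$. Then $\mu_j\le\bar f_j\le\mu_{j-1}$ and $\mu_\ell\le q(g_\ell)$, so

$$g_ku_k+\sum g_{j-1}(u_{j-1}-u_j)=g_\ell u_\ell+\sum w_ju_j\le g_kV.\tag{10}$$

Decompose the error as

$$\hat Y_k-g_kq(g_k)=g_\ell\big(p(g_\ell)-q(g_\ell)\big)-\sum w_j(\bar f_j-\mu_j)+\sum w_j(\hat x_j-\mu_j).$$

The first term is at most $\epsilon g_kV$ in absolute value, by Eqn. (9).

For the second, Eqn. (8) gives $w_j\le2\epsilon g_{j-1}$, and $0\le\bar f_j-\mu_j\le u_{j-1}-u_j$. By Eqn. (10), its absolute value is at most $2\epsilon g_kV$.

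The third term vanishes if $k=\ell$. Otherwise, with $w_\ell$ replaced by 0, it equals $\sum_j(w_j-w_{j-1})\sum_{i=j}^k(\hat x_i-\mu_i)$. The coefficients are nonnegative by Eqn. (8). Lemma 3 and Eqns. (8) and (10) bound its absolute value by

$$2\Big(w_ku_k+\sum_{\ell<j<k}w_j(u_j-u_{j+1})\Big)+3\epsilon\sum w_ju_j\le5\epsilon g_kV.$$

Thus $|\hat Y_k/g_k-q(g_k)|\le8\epsilon V$.

For $g_k\le r<g_{k+1}$ we have $g_k/r\ge1-\epsilon$, so $(1-\epsilon)q(g_k)\le q(r)\le q(g_k)$. With Eqn. (9), this gives $|p(r)-q(g_k)|\le2\epsilon V$. Consequently,

$$|\hat p(r)-p(r)|\le10\epsilon V\le\frac{10\epsilon}{1-2\epsilon}\,(p(r)+\rho)\le12\epsilon\,(p(r)+\rho).$$

The number of annotations is $g_\ell+\Delta(L-\ell)=O(\Delta\epsilon^{-1}\ln N)$. ∎

### A.8 PROOF OF THEOREM 5

**The hard rankings.** Let $K=\lfloor1/(30\epsilon)\rfloor$ and $y_s=\rho(2-30\epsilon s)\in[\rho,2\rho]$ for $0\le s\le K$. Call $(2^j,2^{j+1}]$ an *octave*. For large $N$, we can place $K$ consecutive groups of $J=\lfloor(\log_2N)/(3K)\rfloor$ octaves between $\sqrt N$ and $N$.

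Independently for each group $s=1,\dots,K$, choose a uniformly random octave $O_s$ and a fair bit $b_s$. Let $f$ equal $y_0$ before $O_1$. Let it equal $y_{s-b_s}$ on $O_s$, and $y_s$ from the end of $O_s$ until the next chosen octave or the end of the list. This profile is non-increasing.

**An accurate method recovers the bits.** For large $N$, Hoeffding's inequality shows that, with probability at least $1-\delta$, we have $|p(r)-q(r)|\le\epsilon\rho/2$ at every power of two $r\ge\sqrt N$. If the method also succeeds, then $|\hat p(r)-q(r)|\le4\epsilon\rho$ at those ranks.

The value of $f$ on $O_s=(r,2r]$ is $2q(2r)-q(r)$, which is then known to within $12\epsilon\rho$. Its two possible values differ by $30\epsilon\rho$. A decoder that is told the chosen octaves therefore recovers all $K$ bits with probability at least $1-2\delta$.

**Recovering the bits needs many annotations.** Let $n$ be the budget. By non-adaptivity, the expected number of annotations in $\bigcup_sO_s$ is at most $n/J$. With probability at least $3/4$ there are at most $4n/J$. In that case at least $K/2$ chosen octaves contain at most $8n/(JK)$ annotations each.

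By Eqn. (1), $D(y_{s-1}\|y_s)\le900\epsilon^2\rho$. In each such octave, the relative entropy between the observations under the two values of $b_s$ is thus at most

$$\kappa=\frac{7200\,\epsilon^2\rho\,n}{JK}.$$

The Bretagnolle–Huber inequality states that a test between two equally likely hypotheses with relative entropy at most $\kappa$ errs with probability at least $e^{-\kappa}/4$ (Tsybakov, 2009).

Condition on the annotated ranks and the chosen octaves. The bits, each paired with the observations in its octave, are then independent across $s$. The remaining labels carry no information about them. Hence

$$2\delta\ge\tfrac34\Big(1-\big(1-e^{-\kappa}/4\big)^{K/2}\Big)\ge\tfrac34\Big(1-\exp\big(-Ke^{-\kappa}/8\big)\Big).$$

Since $\delta\le1/4$, this implies $Ke^{-\kappa}\le64\delta$. For $\epsilon_0$ small enough, we get $\kappa\ge\frac12\ln\frac1{\epsilon\delta}$. As $JK\ge\frac14\log_2N$ for large $N$, the bound on $n$ follows. ∎
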